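# Individual Rationality in Collaborative Active Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative active learning lets researchers pool their experiments, and it is *individually rational* if none of them learns less than they would alone. The main guarantee of Xu et al. (2023, Proposition 3) asserts that this holds when the pooled data contain a *covering set* for each researcher's target. We show that the guarantee is false as printed, so it has no proof at full strength. For every positive noise variance, a researcher can have a covering set and learn nothing. We then prove the same conclusion under a corrected covering condition whose constants are optimal. The proof consists of one variance calculation and one entropy inequality, and it needs no submodularity, conditional independence or matrix perturbation. The accompanying fairness guarantee (their Proposition 4) is true, and we derive it at full strength from one identity.

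## 1 INTRODUCTION

A laboratory often cannot run the experiments that matter most to it, although another laboratory can. Xu et al. (2023) model this situation as *collaborative active learning* (CAL). Each agent has a *support*, where it can observe an unknown function, and a *target*, where it wants to know the function. Their method, FAIR, chooses observations for all agents jointly and measures each agent's benefit by its *information gain* (IG). We use the prefix "FAIR" for numbered items in their paper.

Their main result, FAIR Proposition 3, is a sufficient condition for *individual rationality* (IR). Its argument expands a perturbed kernel matrix, bounds a determinant by a trace, and invokes the approximation guarantee for greedy submodular maximisation.

Before simplifying it, we must ask *whether the condition is sufficient*. It is not: the noise variance has the wrong sign, and the distance to the target is under-weighted.

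This leads us to ask *what the right condition is, and how directly it can be proved*. An observation near a target point is well predicted by the function value at that point. Little of its entropy therefore remains once the target is known, and the entropy that disappears is exactly the IG.

Our contributions are the following:

- We give a short proof of the conclusion of FAIR Proposition 3 under a corrected hypothesis, for any kernel and acquisition rule that ignores the observed values (Sec. 3.1).
- We prove the fairness guarantee, FAIR Proposition 4, as stated and with no slack (Sec. 3.2).
- We show that the printed covering condition is insufficient and that the constants in ours cannot be improved (Sec. 4).

## 2 PRELIMINARIES

**Gaussian process (GP) and information gain.** Let $f$ be a GP on $\mathcal X$ with kernel $\mathcal K$. A data set $X=(x_1,\dots,x_q)$ is a list of locations, possibly with repetitions. It yields the vector $y_X$ of observations $y_l=f(x_l)+\mathcal N(0,\lambda)$, with independent noise and $\lambda>0$. We write $K_X$ and $K_{X\mathcal T}$ for kernel matrices, so $y_X$ has covariance $\widetilde K_X:=K_X+\lambda\mathbf I$. A target $\mathcal T$ is a set of $m'$ locations with $K_{\mathcal T}$ invertible. The IG is the mutual information

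$$\mathrm{IG}(\mathcal T;X):=\mathbb I[f_{\mathcal T};y_X]=\mathbb H[y_X]-\mathbb H[y_X\mid f_{\mathcal T}].\tag{1}$$

By symmetry of mutual information, this is the quantity in FAIR Eq. (1).

**Entropy.** We use three textbook facts (Cover and Thomas, 2006, Chapters 2 and 8).

- **(E1)** Mutual information is nonnegative and does not decrease when observations are added.
- **(E2)** For any functions $g_l$, we have $\mathbb H[V_1,\dots,V_q\mid W]\le\sum_l\mathbb H[V_l\mid W]\le\sum_l\mathbb H[V_l-g_l(W)]$. The first step is subadditivity. The second holds because translation preserves entropy and conditioning cannot raise it.
- **(E3)** A Gaussian vector with covariance $\Sigma\succ0$ has entropy $\frac12\log\det(2\pi e\Sigma)$.

## 3 INDIVIDUAL RATIONALITY AND FAIRNESS

This section states the guarantees. Their proofs are in Appendix A.

**Coordinated acquisition function.** Each agent $i\in N=\{1,\dots,n\}$ has a support $\mathcal S_i$, a target $\mathcal T_i$ and a weight $1/\beta_i>0$, with the weights summing to one. In iteration $k=1,\dots,m$, FAIR adds one point from each support to the pooled data $X_{N,k-1}$ so as to maximise

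$$\sum_{i\in N}\Delta_{i,k}/\beta_i,\qquad \Delta_{i,k}:=\mathrm{IG}(\mathcal T_i;X_{N,k})-\mathrm{IG}(\mathcal T_i;X_{N,k-1}).\tag{2}$$

This rule does not use the observed values, so we treat $X_{N,m}$ as a fixed list.

### 3.1 Individual Rationality (IR)

We fix an agent and drop its subscript.

#### 3.1.1 The Benchmark Without Collaboration

Let $X_m$ be the $m$ points that the agent acquires alone, and put

$$E:=K_{X_m\mathcal T}K_{\mathcal T}^{-1}K_{\mathcal TX_m}\widetilde K_{X_m}^{-1}.$$

Let $\xi_{\rm diag}$ and $\xi_{\rm off}$ be the largest absolute values of its diagonal and off-diagonal entries. The benchmark of FAIR Proposition 2 is

$$\overline{\mathrm{IG}}:=-\tfrac{m-1}{2}\log\big[(1-\xi_{\rm diag}-(m-1)\xi_{\rm off})(1-\xi_{\rm diag}+\xi_{\rm off})\big].\tag{3}$$

**Proposition 1.** If $m\ge2$ and $\xi_{\rm diag}+(m-1)\xi_{\rm off}<1$, then $\mathrm{IG}(\mathcal T;X_m)\le\overline{\mathrm{IG}}$.

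This is the determinant bound of Brent et al. (2015) that Xu et al. use, with its hypothesis made explicit. We need $m\ge2$ because Eq. (3) vanishes at $m=1$. Proposition 1 explains why reaching $\overline{\mathrm{IG}}$ gives IR. It plays no part in proving that $\overline{\mathrm{IG}}$ is reached.

#### 3.1.2 Reaching the Benchmark Through Collaboration

Let $d(x,t):=\sup_{z\in\mathcal X}|\mathcal K(x,z)-\mathcal K(t,z)|$. For a data set $X$, define

$$\varepsilon_X:=\max_{x\in X}\min_{t\in\mathcal T}d(x,t)\ \le\ \bar\varepsilon:=\max_{x\in X}\max_{t\in\mathcal T}d(x,t),$$

$$R_s:=\big(e^{-2\overline{\mathrm{IG}}/(1-1/e)}\det\widetilde K_X\big)^{1/s}.$$

FAIR Definition 2 calls a set $X$ of $m$ points *covering* if $\bar\varepsilon\le(\lambda+R_{m'}+1/m'^2)^{1/2}-1/m'$. Equivalently,

$$\frac{2\bar\varepsilon+m'\bar\varepsilon^2}{m'}-\lambda\le R_{m'}.\tag{4}$$

FAIR Proposition 3 claims that $\mathrm{IG}(\mathcal T;X_{N,m})\ge\overline{\mathrm{IG}}$ whenever $X_{N,m}$ contains such a set. Sec. 4 refutes this claim. The correct version rests on the following bound.

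**Lemma 1.** Every data set $X$ of $q\ge1$ points satisfies

$$2\,\mathrm{IG}(\mathcal T;X)\ge\log\det\widetilde K_X-q\log(\lambda+2\varepsilon_X).$$

The reason is that each observation differs from the value of $f$ at the nearest target point by an error of variance at most $\lambda+2\varepsilon_X$. For $X=\mathcal T$, the lemma is an equality.

**Theorem 1 (Corrected covering guarantee).** Let $U\in\mathbb R$. If a data set $Z$ contains a sublist $X$ of $q\ge1$ points with

$$\lambda+2\varepsilon_X\le\big(e^{-2U}\det\widetilde K_X\big)^{1/q},\tag{5}$$

then $\mathrm{IG}(\mathcal T;Z)\ge U$.

Taking $Z=X_{N,m}$, and taking for $U$ any upper bound on the agent's IG alone, gives IR. In the original notation we obtain the following.

**Corollary 1 (FAIR Proposition 3, repaired).** If $X_{N,m}$ contains a set $X$ of $m$ points with

$$2\bar\varepsilon+m\bar\varepsilon^2+\lambda\le R_m,\tag{6}$$

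then $\mathrm{IG}(\mathcal T;X_{N,m})\ge\overline{\mathrm{IG}}$.

The original derivation subtracts $K_{\mathcal T}$ from $K_{X\mathcal T}$, so it implicitly takes $m'=m$. In that case Eq. (6) makes just two repairs to Eq. (4): it reverses the sign of $\lambda$ and removes the denominator.

Theorem 1 is stronger than this direct repair. It drops the term $m\bar\varepsilon^2$ and the factor $1-1/e$, and it allows $X$ to have any size. It also asks each point of $X$ to be near *one* target point, whereas $\bar\varepsilon$ is small only if each is near *all* of them.

### 3.2 Fairness via Nash Social Welfare

The rate of learning of agent $i$ in iteration $k$ is $\rho_{i,k}:=e^{2\Delta_{i,k}}\ge1$. Xu et al. rank profiles of rates by their Nash social welfare (Kaneko and Nakamura, 1979),

$$\iota_{\rm global}(\boldsymbol\rho):=\prod_{i\in N}\prod_{k=1}^m\rho_{i,k}.$$

**Definition 1 (Xu et al., 2023).** A profile $\boldsymbol\rho$ arises from $\boldsymbol\varrho$ by a *transfer of size $s$* if they differ only in two coordinates $a,b$, where $\varrho_a-s=\rho_a\ge\rho_b=\varrho_b+s$. An ordering satisfies the *$\varepsilon$-Pigou Dalton Principle* ($\varepsilon$-PDP) if it weakly prefers $\boldsymbol\rho$ to $\boldsymbol\varrho$ whenever $s>\varepsilon$.

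**Proposition 2.** $\iota_{\rm global}$ satisfies $\varepsilon$-PDP for every $\varepsilon\ge0$.

FAIR Proposition 4 is the case of one particular value $\varepsilon_{\rm global}$, which is built from the $\beta_i$. Since $\iota_{\rm global}$ does not involve the $\beta_i$, the classical transfer property of the Nash product (Moulin, 2003, Chapter 3) applies directly.

## 4 COUNTEREXAMPLE AND TIGHTNESS

### 4.1 The Printed Covering Condition Is Insufficient

A counterexample should respect the other assumptions of Xu et al., which are as follows.

- **(A1)** Disjoint subsets of an agent's support are conditionally independent given its target.
- **(A2)** The agent's support is at distance at least $\delta$ from its target. We take $\delta>0$.
- **(A3)** $\max(\xi_{\rm diag},\xi_{\rm off})\le\lambda_{\min}[K_{\mathcal T}]\,mm'\varepsilon_1^2\varepsilon_2$, where $\varepsilon_1:=\sup_{x\in\mathcal S,t\in\mathcal T}\mathcal K(x,t)$ and $\varepsilon_2$ is the largest entry of $\widetilde K_{X_m}^{-1}$.

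**Proposition 3.** For every $\lambda>0$ and $m\ge4$, there is an instance with two equally weighted agents and $m'=m$ in which (A1) holds for both agents, and (A2) and (A3) hold for agent 1. In every run of Eq. (2), the pooled data contain a set that satisfies Eq. (4) for agent 1 with $\bar\varepsilon=1/m$. Nevertheless,

$$\mathrm{IG}(\mathcal T_1;X_{N,m})=0<\mathrm{IG}(\mathcal T_1;X_m)\le\overline{\mathrm{IG}},$$

where $X_m$ is what agent 1 acquires greedily alone. For $\lambda=2/m$, the set remains covering if only one of the two repairs in Eq. (6) is made.

In this instance agent 1 is more useful to its partner than to itself, so Eq. (2) spends its whole budget on the partner. Both the claimed inequality and IR itself fail, even when $\lambda$ and $\bar\varepsilon$ are arbitrarily small.

The sign error originates in FAIR Lemma 1, whose lower bound contains $-\log(2\bar\varepsilon+m\bar\varepsilon^2-\lambda)$. The argument of this logarithm should bound the conditional variance of a noisy observation, and noise increases that variance.

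### 4.2 The Corrected Constants Are Optimal

**Proposition 4.** Let $\lambda,\eta>0$, $q\ge1$ and $0<c<\lambda+2\eta$. There are a kernel, a target and a data set $X$ of $q$ points with $\varepsilon_X=\bar\varepsilon=\eta$ and

$$2\,\mathrm{IG}(\mathcal T;X)<\log\det\widetilde K_X-q\log c.$$

Hence no smaller function of $\lambda$, $\varepsilon_X$ and $q$ can replace the left side of Eq. (5) for all kernels.

## 5 RELATED WORK

**Active learning.** Evaluating IG through the entropy of the observations, as in Eq. (1), is the device behind the method of Houlsby et al. (2011). Bounding a conditional entropy by the entropy of a prediction error is the argument for the Shannon lower bound in rate-distortion theory (Shannon, 1959; Cover and Thomas, 2006, Chapter 10). Lemma 1 applies that classical argument to covering sets. Moss et al. (2021) use similar entropy inequalities to bound IG in Bayesian optimisation. Lederer et al. (2019) bound the posterior variance using data near a test point, and Hübotter et al. (2024) give convergence rates for a single learner whose support and target differ.

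**Collaborative learning and data sharing.** The closest work is Xu et al. (2023), to whom the model, the benchmark and the covering-set approach are due. We know of no other proof or correction of their guarantee. Cohen and Shao (2024) study IR for active learning in terms of label complexity, and Clinton et al. (2024) study it for mean estimation. Those works design protocols that enforce IR, whereas Theorem 1 certifies it for given data.

## 6 DISCUSSION AND CONCLUSION

The IR guarantee of FAIR cannot be proved as printed. With a corrected covering condition, it follows from elementary properties of entropy and has optimal constants. The fairness guarantee needs no correction. Like the original, our IR guarantee is conditional: Proposition 3 shows that Eq. (2) need not produce data satisfying it. However, Eq. (5) depends only on the locations, the kernel and the noise variance, so an agent can check it before any experiment is run.

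## References

R. P. Brent, J. H. Osborn, and W. D. Smith. Note on best possible bounds for determinants of matrices close to the identity matrix. *Linear Algebra and its Applications*, 466:21–26, 2015. See also arXiv:1401.7084, Theorem 1 and Lemma 1.

A. Clinton, Y. Chen, X. Zhu, and K. Kandasamy. Collaborative mean estimation among heterogeneous strategic agents: Individual rationality, fairness, and truthful contribution. arXiv:2407.15881, 2024.

L. Cohen and H. Shao. Incentivized collaboration in active learning. In *Proc. FORC*, pages 2:1–2:20, 2024.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

J. Hübotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: Theory and applications. In *Proc. NeurIPS*, 2024.

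M. Kaneko and K. Nakamura. The Nash social welfare function. *Econometrica*, 47(2):423–435, 1979.

A. Lederer, J. Umlauft, and S. Hirche. Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404, 2019.

H. B. Moss, D. S. Leslie, J. Gonzalez, and P. Rayson. GIBBON: General-purpose information-based Bayesian optimisation. arXiv:2102.03324, 2021.

H. Moulin. *Fair Division and Collective Welfare*. MIT Press, 2003.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, pages 142–163, 1959.

X. Xu, Z. Wu, A. Verma, C. S. Foo, and B. K. H. Low. FAIR: Fair collaborative active learning with individual rationality for scientific discovery. In *Proc. AISTATS*, PMLR 206:4033–4057, 2023.

## A PROOFS AND DERIVATIONS

The entire proof of the corrected main result is Appendix A.2, which uses only Sec. 2.

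### A.1 Proof of Proposition 1

We reproduce the trace-series argument of Brent et al. (2015), who credit the method to Ostrowski.

*Proof.* Given $f_{\mathcal T}$, the covariance of $y_{X_m}$ is $(\mathbf I-E)\widetilde K_{X_m}$. So Eq. (1) and (E3) give $2\,\mathrm{IG}(\mathcal T;X_m)=-\log\det(\mathbf I-E)$.

Let $F$ have diagonal entries $\xi_{\rm diag}$ and off-diagonal entries $\xi_{\rm off}$. Then $|E|\le F$ entrywise, and the row sums of $F$ are less than one. The eigenvalues of $\mathbf I-F$ are $a:=1-\xi_{\rm diag}-(m-1)\xi_{\rm off}$, once, and $b:=1-\xi_{\rm diag}+\xi_{\rm off}$, $m-1$ times. Therefore

$$-\log\det(\mathbf I-E)=\sum_{k\ge1}\frac{\operatorname{tr}E^k}{k}\le\sum_{k\ge1}\frac{\operatorname{tr}F^k}{k}=-\log(ab^{m-1})\le-(m-1)\log(ab).$$

The last step uses $0<a\le1$ and $m\ge2$. □

### A.2 Proofs of Lemma 1, Theorem 1 and Corollary 1

*Proof of Lemma 1.* For each $x_l\in X$, choose $t_l\in\mathcal T$ with $d(x_l,t_l)\le\varepsilon_X$. Then

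$$\operatorname{Var}\big(y_l-f(t_l)\big)=\lambda+\big[\mathcal K(x_l,x_l)-\mathcal K(t_l,x_l)\big]+\big[\mathcal K(t_l,t_l)-\mathcal K(x_l,t_l)\big]\le\lambda+2\varepsilon_X.$$

By (E2) and (E3),

$$\mathbb H[y_X\mid f_{\mathcal T}]\le\sum_{l=1}^q\mathbb H[y_l-f(t_l)]\le\frac q2\log\big(2\pi e(\lambda+2\varepsilon_X)\big).$$

Subtract this from $\mathbb H[y_X]=\frac12\log\det(2\pi e\widetilde K_X)$. □

*Proof of Theorem 1.* By (E1), Lemma 1 and Eq. (5), in that order,

$$2\,\mathrm{IG}(\mathcal T;Z)\ge2\,\mathrm{IG}(\mathcal T;X)\ge\log\det\widetilde K_X-q\log(\lambda+2\varepsilon_X)\ge2U.\qquad\square$$

*Proof of Corollary 1.* If $\overline{\mathrm{IG}}\le0$, use (E1). Otherwise, since $\varepsilon_X\le\bar\varepsilon$, Eq. (6) implies Eq. (5) with $q=m$ and $U=\overline{\mathrm{IG}}/(1-1/e)\ge\overline{\mathrm{IG}}$. □

### A.3 Proof of Proposition 2

*Proof.* For a transfer of any size $s>0$,

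$$\rho_a\rho_b-\varrho_a\varrho_b=\rho_a\rho_b-(\rho_a+s)(\rho_b-s)=s(\rho_a-\rho_b+s)>0.$$

The other factors of $\iota_{\rm global}$ are positive and unchanged, so the product increases. By repetition, it also increases under any sequence of transfers, such as one in each iteration. □

**Note on unequal weights.** The original proof passes through FAIR Lemma 2, which asserts an $\varepsilon$-PDP for the weighted product $\prod_i\rho_i^{1/\beta_i}$. That step has to be avoided, because no finite $\varepsilon$ works on $[1,\infty)^n$ when $1/\beta_i>1/\beta_j$. For any fixed $s>0$, the transfer from $(L+s,L-s)$ to $(L,L)$ lowers the logarithm of the weighted product by $(1/\beta_i-1/\beta_j)s/L+O(L^{-2})$, which is positive for large $L$.

### A.4 Proof of Proposition 3

**The instance.** Put $v:=1/m$. Let $\mathcal X$ consist of the points $t_p,a_p,u_p,b_p,c_p$ for $1\le p\le m$. Set

$$\mathcal K(x,x)=v,\qquad\mathcal K(t_p,a_p)=v/4,\qquad\mathcal K(u_p,b_p)=v/2,$$

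and let all other pairs have covariance zero. The kernel is positive definite, with independent blocks $\{t_p,a_p\}$, $\{u_p,b_p\}$ and $\{c_p\}$. Take $\beta_1=\beta_2=2$ and

$$\mathcal T_1=\{t_p\}_p,\qquad\mathcal S_1=\{a_p,b_p\}_p,\qquad\mathcal T_2=\{u_p\}_p,\qquad\mathcal S_2=\{c_p\}_p.$$

Distinct support points lie in distinct blocks, which gives (A1). Realise the points as Euclidean vectors with Gram matrix $\mathcal K$. They are distinct, which gives (A2). Moreover, $\mathcal K(x,x')=v-\|x-x'\|_2^2/2$ is then a decreasing function of distance.

**The acquired data.** Observing a point that has correlation $r\in(0,1)$ with the target point of its block gains

$$g(r):=-\tfrac12\log(1-\xi_r),\qquad\xi_r:=\frac{r^2v}{v+\lambda}.$$

A second observation of the same point gains less. Indeed, two observations act as one with noise variance $\lambda/2$. This replaces $\xi_r$ by

$$\xi_r\Big(2-\frac{2v}{2v+\lambda}\Big)<\xi_r(2-\xi_r)=1-(1-\xi_r)^2,$$

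so their total gain is less than $2g(r)$.

Gains add across blocks. Hence agent 1 alone greedily acquires $X_m=(a_1,\dots,a_m)$, up to order, and gains $m\,g(1/4)>0$.

Under Eq. (2), the choices of agent 2 contribute nothing. Since $g(1/2)>g(1/4)$, agent 1 is assigned a new $b_p$ in every iteration. Thus $X_{N,m}$ contains $X:=(b_1,\dots,b_m)$ and no $a_p$, and $\mathrm{IG}(\mathcal T_1;X_{N,m})=0$.

**The benchmark.** We have $E=\xi\mathbf I$ with $\xi:=v/(16(v+\lambda))$. Therefore

$$\overline{\mathrm{IG}}=-(m-1)\log(1-\xi)\ge m\,g(1/4).$$

The right side of (A3) equals $v\,m^2(v/4)^2/(v+\lambda)=\xi$, so (A3) holds.

**The covering condition.** All kernel values lie in $[0,v]$, and $\mathcal K(b_1,b_1)-\mathcal K(t_1,b_1)=v$. So $X$ has $\bar\varepsilon=1/m$, and $2\bar\varepsilon+m\bar\varepsilon^2=3/m$. Since $\widetilde K_X=(v+\lambda)\mathbf I$ and $2/(1-1/e)<4$,

$$R_m=(v+\lambda)(1-\xi)^{\frac{2(m-1)}{m(1-1/e)}}\ge(v+\lambda)(1-\xi)^4\ge(v+\lambda)(1-4\xi)=\lambda+\frac3{4m}.$$

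For $m\ge4$ this gives $3/m^2+\lambda\le R_m$. Hence Eq. (4) holds, even with the sign of $\lambda$ reversed. If only the denominator is removed and $\lambda=2/m$, the left side is $3/m-\lambda=1/m\le R_m$. □

### A.5 Proof of Proposition 4

*Proof.* Take $\mathcal X=\{t,x_1,\dots,x_q\}$, $\mathcal T=\{t\}$ and $X=(x_1,\dots,x_q)$. Let $v>\eta$ and $r:=1-\eta/v$. Define

$$f(t)\sim\mathcal N(0,v),\qquad f(x_l)=rf(t)+W_l,\qquad W_l\sim\mathcal N\big(0,v(1-r^2)\big),$$

with $f(t),W_1,\dots,W_q$ independent.

The difference $|\mathcal K(x_l,z)-\mathcal K(t,z)|$ equals $\eta$ for $z\in\{t,x_l\}$ and $r\eta$ otherwise. So $\varepsilon_X=\bar\varepsilon=\eta$. Given $f(t)$, the observations are independent with variance $\lambda+v(1-r^2)=\lambda+2\eta-\eta^2/v$. By Eq. (1) and (E3),

$$2\,\mathrm{IG}(\mathcal T;X)=\log\det\widetilde K_X-q\log(\lambda+2\eta-\eta^2/v).$$

Choose $v$ so large that $\lambda+2\eta-\eta^2/v>c$. □
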